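\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{^{\mathsf T}}

\begin{document}
\title{On the Capacity Regions of Two-Receiver Gaussian MIMO Channels with Common, Private and Confidential Messages: Geodesic Convexity and a Polynomial-Time Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Gaussian multiple-input multiple-output (MIMO) channel with two receivers, a common message, and one individual message per receiver, which may be private or confidential. The capacity regions of this model are known, but they are expressed through non-convex log-determinant programs. We show that, after a normalization of the weights, the weighted sum-rate problem of each region is convex along an explicit family of curves, so that every stationary point is globally optimal. The secrecy capacity problem of the non-degraded MIMO wiretap channel is a special case. The channel matrices are arbitrary. The input may be subject to any combination of sum power, per-antenna power, interference power and covariance constraints with positive thresholds, provided that the total power is bounded. We then give a barrier method that moves along these curves. It finds $\epsilon$-optimal covariance matrices in $O(\nu\ln^2(\nu\Gamma/\epsilon))$ Newton-type steps, where $\nu$ is linear in the number of transmit antennas and the size of the constraints, and $\Gamma$ bounds the signal-to-noise ratios and the normalized constraint data. For rational data, weighted sum-rates over these capacity regions can therefore be maximized in time polynomial in the input length and $\ln(1/\epsilon)$.

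\textit{Index Terms} - MIMO, wiretap channel, broadcast channel, common message, per-antenna power constraint, geodesic convexity, interior-point method.
\end{abstract}

\section{Introduction}

A wireless transmitter usually carries several kinds of traffic at once. Some data are meant for all users, some for one user, and some must also be hidden from the others. Wyner's wiretap channel \cite{Wyner} models the last kind. Csisz\'ar and K\"orner \cite{CK} added a common message, so that the eavesdropper is also a legitimate user.

For Gaussian MIMO channels with two receivers, the capacity formulas are known. The secrecy capacity of the wiretap channel was found in \cite{KW,OH}, and the region for private messages in \cite{WSS}. With a common message, the region was found for one confidential message in \cite{LLL}, for two confidential messages in \cite{EU,LLPS}, for two private messages by Geng and Nair \cite{GN}, and for one message of each kind by Goldfeld and Permuter \cite{GP}. Each formula is an optimization over covariance matrices in which log-determinants occur with both signs. A capacity-achieving transmitter can be designed only after this non-convex problem has been solved.

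Global methods are available in special cases. For private messages alone there is uplink-downlink duality \cite{YL}. For the wiretap channel there is a convex-concave reformulation, which is solved by barrier methods in \cite{LC,DLL}. Mukherjee, Ottersten and Tran \cite{MOT} treated the wiretap channel under a sum power constraint (SPC), per-antenna power constraints (PAPC) and interference power constraints (IPC). They gave a convex reformulation for degraded channels. They also observed that a local method reached the global optimum in all their non-degraded examples, and this was later explained for the SPC in \cite{MKJOT}.

Less is known when a common message accompanies two individual messages. Lau, Nair and Yao \cite{LNY} used information-theoretic arguments to prove uniqueness of local maximizers for log-determinant problems arising in Gaussian broadcast channels. Arimoto--Blahut iterations for such problems were developed in \cite{Jiao}. In \cite{GP} the regions are described as hard to compute in general, and a two-antenna example is evaluated by a parameter search. To our knowledge, no polynomial-time algorithm has been given for the regions of \cite{EU,LLPS,GN,GP}, even under the SPC alone.

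In this paper we give such an algorithm. The starting point is the matrix that underlies the degraded reformulation of \cite{MOT}. Each receiver has such a matrix, and hence its own notion of a straight line between two covariances. Averaging the differential equations of the two kinds of lines produces curves along which the secrecy rate is exactly affine. Our contributions are the following.
\begin{itemize}
\item We identify a class of layered log-determinant problems that contains the secrecy capacity problem of \cite{MOT} and, after a normalization of the weights, the weighted sum-rate problems of \cite{LLL,EU,LLPS,GN,GP}. For two receivers with arbitrary channel matrices, every problem in the class is convex along the above curves (Theorem~\ref{thm:convex}).
\item We give a barrier method that solves every problem in the class to accuracy $\epsilon$ in $O(\nu\ln^2(\nu\Gamma/\epsilon))$ steps, and in polynomial time for rational data (Theorem~\ref{thm:alg}). It returns the covariance matrices as well as the value.
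\item We conclude that weighted sum-rates over all of these capacity regions can be maximized in polynomial time, under any combination of SPC, PAPC, IPC and covariance constraints that has positive thresholds and bounds the total power (Corollary~\ref{cor:regions}).
\end{itemize}
Several ideas come from earlier work. The curves were suggested by the Gaussian form of the rotation argument in \cite{GN,LNY}, and they extend the matrix geometric mean \cite{Bhatia} to indefinite matrices. The analysis uses potential reduction \cite{Karmarkar} and self-concordance \cite{NN}, which has been developed on Riemannian manifolds in \cite{HNW}. Our curves are not defined through a Riemannian metric, so we prove the required estimates directly.

\textit{Notation:} Matrices are real. We write $|X|$, $\|X\|$ and $\|X\|_F$ for the determinant, the spectral norm and the Frobenius norm, and $X\preceq X'$ if $X'-X$ is positive semidefinite. A dot denotes differentiation in the curve parameter $s$. Rates are in nats.

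\section{System Model}

A transmitter with $n$ antennas sends $\mathbf x$, and receiver $j\in\{1,2\}$ observes
\[
\mathbf y_j=H_j\mathbf x+\mathbf w_j,\qquad \mathbf w_j\sim\mathcal N(0,I).
\]
The matrices $H_j$ are fixed and known to all nodes. A complex channel is treated as a real channel of twice the dimension. For $X\succeq0$ we put
\[
A_j=H_j\T H_j,\qquad c_j(X)=\ln|I+A_jX|,\qquad Y_j(X)=\nabla c_j(X)=(I+A_jX)^{-1}A_j .
\]
Then $0\preceq Y_j(X)\preceq A_j$, and $Y_j(X)=(X+A_j^{-1})^{-1}$ if $A_j\succ0$.

The average input covariance must lie in
\[
\mathcal S=\{S\succeq0 : \mathcal T(S)\preceq I\},
\]
where $\mathcal T$ is a linear map into the symmetric $m\times m$ matrices that preserves positive semidefiniteness. Typical diagonal blocks of $\mathcal T(S)$ are:
\begin{itemize}
\item $\tr(S)/P_0$ for the SPC, and $S_{ii}/P_i$ for the PAPC;
\item $\tr(H_{\rm p}SH_{\rm p}\T)/P_{\rm p}$ for the IPC of a primary receiver with channel $H_{\rm p}$;
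\item $S_0^{-1/2}SS_0^{-1/2}$ for a covariance constraint $S\preceq S_0$ with $S_0\succ0$.
\end{itemize}
We assume that $\mathcal S$ is bounded and scale the input so that $S\preceq I$ on $\mathcal S$. We fix $\Gamma\ge1$ with $A_1,A_2\preceq\Gamma I$ and $\mathcal T(I)\preceq\Gamma I$.

The problems studied in this paper have $L\ge1$ layers and the feasible set
\[
\mathcal X=\{p=(X_1,\dots,X_L,S) : 0\preceq X_1\preceq\dots\preceq X_L\preceq S,\ \mathcal T(S)\preceq I\}.
\]
A point is \emph{strictly feasible} if all these inequalities are strict. The \emph{layered problem} is
\begin{equation}\label{eq:P}
\boxed{\;g^\star=\max_{p\in\mathcal X}g(p),\quad g=\min_{1\le k\le K}g_k,\quad
g_k(p)=\sum_{j=1}^2\Bigl(b_{kj}c_j(S)+\sum_{l=1}^La_{klj}c_j(X_l)\Bigr)\;}
\end{equation}
where the coefficients satisfy
\begin{equation}\label{eq:sign}
b_{kj}\ge0,\qquad a_{kl1}+a_{kl2}\le0 .
\end{equation}
An individual $a_{klj}$ may have either sign. In complexity statements $g$ is scaled so that the absolute values of the coefficients of each $g_k$ sum to at most one. The secrecy capacity problem of \cite{MOT} is the case $L=K=1$ with $g=\frac12(c_1(X_1)-c_2(X_1))$.

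Now suppose that a common message of rate $R_0$ is sent together with a message of rate $R_j$ for receiver $j$. Let $\sigma_j=1$ if the latter is confidential and $\sigma_j=0$ if it is private. We may assume $\sigma_1\ge\sigma_2$. For $L=2$ define
\begin{align*}
r_0(p)&=\min_{k=1,2}\,\{c_k(S)-c_k(X_2)\},\\
r_1(p)&=c_1(X_1)-\sigma_1c_2(X_1),\\
r_2(p)&=c_2(X_2)-c_2(X_1)-\sigma_2\bigl(c_1(X_2)-c_1(X_1)\bigr).
\end{align*}
We use the following known result. The capacity region $\mathcal C$ is the convex hull of the triples with $0\le 2R_i\le r_i(p)$, $i=0,1,2$, for some $p\in\mathcal X$. When $\sigma_1=\sigma_2=0$, the triples obtained by exchanging the roles of the receivers are included in the hull. This is proved in \cite{GN} for $(\sigma_1,\sigma_2)=(0,0)$, in \cite{GP} for $(1,0)$, and in \cite{EU,LLPS} for $(1,1)$. The passage from one covariance constraint to the set $\mathcal S$ is as in \cite[Lemma 1]{WSS}. The region of \cite{LLL} is the section $R_2=0$ for $\sigma_1=1$.

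\begin{lem}\label{lem:reduce}
Let $\mu_0,\mu_1,\mu_2\ge0$. If $\sigma_1=\sigma_2=0$, number the receivers so that $\mu_1\le\mu_2$. Put
\[
\bar\mu_0=\max\{\mu_0,(1-\sigma_2)\mu_2\},\qquad g=\tfrac12(\bar\mu_0r_0+\mu_1r_1+\mu_2r_2).
\]
Then $g$ has the form \eqref{eq:P}--\eqref{eq:sign} with $L=K=2$, and $g^\star=\max_{R\in\mathcal C}\sum_i\mu_iR_i$. Moreover, any $p\in\mathcal X$ is turned by at most two of the substitutions $X_1\leftarrow0$, $X_2\leftarrow X_1$, $X_2\leftarrow S$ into a point $p'$ with all $r_i(p')\ge0$ and $\frac12\sum_i\mu_ir_i(p')\ge g(p)$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:reduce}.
\end{IEEEproof}

\section{A Geodesically Convex Reformulation}

\subsection{The Geodesics}

Let $\Delta=A_1-A_2$ and
\[
W=X(I+A_2X)^{-1},\qquad \Theta=(I+\Delta W)^{-1}\Delta .
\]
The map $X\mapsto W$ sends the positive semidefinite cone onto the convex set $\mathcal W=\{W\succeq0:H_2WH_2\T\prec I\}$, with inverse $X=W(I-A_2W)^{-1}$. We have
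\begin{equation}\label{eq:nonsing}
I+\Delta W=(I+A_1X)(I+A_2X)^{-1}.
\end{equation}
Hence the symmetric matrix $\Theta$ is defined on all of $\mathcal W$, and $c_1-c_2=\ln|I+\Delta W|$. This function is concave in $W$ when $\Delta\succeq0$, which is the basis of \cite[Lemma 1]{MOT}. For indefinite $\Delta$ we replace the straight lines by other curves.

A straight line in $W$ satisfies $\ddot X=2\dot XY_2\dot X$, and the same construction for receiver 1 gives $\ddot X=2\dot XY_1\dot X$. We call a curve $X(s)\succeq0$ a \emph{geodesic} if it satisfies the average of these equations,
\begin{equation}\label{eq:geo}
\boxed{\;\ddot X=\dot X\bigl(Y_1(X)+Y_2(X)\bigr)\dot X .\;}
\end{equation}
A curve $p(s)$ is a geodesic if each $X_l(s)$ satisfies \eqref{eq:geo} and $S(s)$ is affine in $s$.

\begin{lem}\label{lem:formula}
Let $W\in\mathcal W$, let $\Theta$ be evaluated at $W$, and let $V$ be symmetric. The geodesic with initial position $W$ and velocity $V$ in the $W$ coordinate is
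\begin{equation}\label{eq:exp}
W(s)=W+V\int_0^se^{\tau\Theta V}d\tau ,
\end{equation}
for as long as $W(s)\in\mathcal W$. If $W+E\in\mathcal W$, then \eqref{eq:exp} gives $W(1)=W+E$ for the choice
\begin{equation}\label{eq:log}
V=E\int_0^1(I+\tau\Theta E)^{-1}d\tau .
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:formula}.
\end{IEEEproof}

When $\Delta$ is invertible, the matrix $T=W+\Delta^{-1}$ follows the curve $T(s)=T(0)(T(0)^{-1}T(1))^s$. This is the formula of the weighted geometric mean, but here $T$ has the inertia of $\Delta$.

The next lemma contains the two identities on which the paper rests. Part (a) controls the objective, and part (b) controls the order between the layers.

\begin{lem}\label{lem:key}
(a) Along a geodesic, the matrix $C=Y_1\dot XY_2$ is constant and
\begin{equation}\label{eq:kappa}
\ddot c_1=\ddot c_2=\kappa,\qquad \kappa=\tr(Y_1\dot XY_2\dot X)\ge0 .
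\end{equation}
(b) Let $A_1,A_2\succ0$ and let $X(s)\prec X'(s)$ be geodesics. Mark the quantities of $X'$ by a prime, and put $Z_j=Y_j-Y_j'\succ0$ and $F=C-C'$. Then
\begin{equation}\label{eq:key}
\ddot Z_1=\dot Z_1Z_1^{-1}\dot Z_1-FZ_2^{-1}F\T,\qquad
\ddot Z_2=\dot Z_2Z_2^{-1}\dot Z_2-F\T Z_1^{-1}F .
\end{equation}
Consequently $\ln(\xi\T Z_j^{-1}\xi)$ is convex in $s$ for every vector $\xi\ne0$. The same holds for ``$X'=\infty$'', meaning $Y_j'=C'=0$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

\subsection{Convexity of the Layered Problem}

A point $p\in\mathcal X$ is \emph{stationary} if the directional derivative of $g$ at $p$ in the direction $p'-p$ is nonpositive for every $p'\in\mathcal X$.

\begin{thm}\label{thm:convex}
Let $H_1,H_2$ be arbitrary and assume \eqref{eq:sign}. Any two points of $\mathcal X$ are joined by a geodesic in $\mathcal X$, and every $g_k$ is concave along every geodesic in $\mathcal X$. In particular, every stationary point of \eqref{eq:P} is a global maximizer. If $A_1,A_2\succ0$ and the two points are strictly feasible, then the joining geodesic is strictly feasible.
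\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:convex}.
\end{IEEEproof}

For the wiretap channel, Theorem~\ref{thm:convex} shows that any stationary point found by the local method of \cite{MOT} is an optimal covariance under joint SPC, PAPC and IPC. This agrees with the experiments reported there.

\begin{rem}
Condition \eqref{eq:sign} cannot be dropped. Take $n=L=1$, $A_1=5$, $A_2=2$ and $S\le1$. The objective $2c_2(X_1)-c_1(X_1)$ has value $0$ and derivative $-1$ at $X_1=0$, but it equals $\ln(3/2)$ at $X_1=1$.
\end{rem}

\section{Geodesic Barrier Method for Solving \eqref{eq:P}}

Geodesic convexity does not by itself give a polynomial-time algorithm. We also need a barrier whose curvature varies slowly along geodesics, and \eqref{eq:key} supplies one. Until Theorem~\ref{thm:alg} we assume
\begin{equation}\label{eq:reg}
\Gamma^{-1}I\preceq A_j\preceq\Gamma I,\qquad j=1,2 .
\end{equation}

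\subsection{Algorithm Description}

We append a scalar $h$ and maximize it subject to $h<g_k(p)$ for all $k$. Write $z=(p,h)$. Along a geodesic, $h$ is affine in $s$. With the conventions $X_0=0$ and $X_{L+1}=\infty$, define the following \emph{slacks}:
\begin{itemize}
\item the inner slacks $Z_{lj}=Y_j(X_l)-Y_j(X_{l+1})$, for $0\le l\le L$ and $j=1,2$;
\item the outer slacks $S-X_L$, $I-\mathcal T(S)$, and the scalars $g_k(p)-h$.
\end{itemize}
The point $z$ is strictly feasible if all slacks are positive definite. Their sizes add up to
\[
\nu=(2L+3)n+m+K .
\]
The barrier and the potential are
\[
\phi(z)=-\sum_Z\ln|Z|,\qquad \Phi_t(z)=\phi(z)-th,
\]
where the sum runs over all slacks.

Consider the geodesic through $z$ with velocity $\dot z$. For each slack put $\Omega_Z=Z^{-1/2}\dot ZZ^{-1/2}$. For an outer slack put $e_Z=-\tr(Z^{-1}\ddot Z)$. For an inner slack $Z=Z_{lj}$ put
\begin{equation}\label{eq:e}
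e_Z=\tr\bigl(F_l\T Z_{l1}^{-1}F_lZ_{l2}^{-1}\bigr),\qquad F_l=C_l-C_{l+1},
\end{equation}
where $C_l=Y_1(X_l)\dot X_lY_2(X_l)$ and $C_0=C_{L+1}=0$. The outer slacks satisfy $\ddot Z\preceq0$. Indeed, $\ddot X_L\succeq0$ by \eqref{eq:geo}, and \eqref{eq:kappa} gives
\begin{equation}\label{eq:gdd}
\ddot g_k=\sum_l(a_{kl1}+a_{kl2})\kappa_l-\sum_jb_{kj}\tr\bigl((Y_j(S)\dot S)^2\bigr)\le0 .
\end{equation}
Thus all $e_Z$ are nonnegative, and
\[
q_z(\dot z)=\sum_Z\bigl(\|\Omega_Z\|_F^2+e_Z\bigr)
\]
is an explicit quadratic form in $\dot z$. It is positive definite, since the matrices $\dot Z$ determine $\dot z$. Its matrix $Q_z$ plays the role of the Hessian in Algorithm~\ref{alg}, which uses the parameters
\[
\alpha=\frac1{(L+2)\Gamma},\qquad \Lambda=\Bigl\lceil\ln\frac{24n(L+2)\Gamma^5}{\epsilon}\Bigr\rceil .
\]

\begin{algorithm}[h]
\caption{Geodesic barrier method for solving \eqref{eq:P}}\label{alg}
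\begin{algorithmic}[1]
\STATE Initialization: $p=p^\circ:=(\alpha I,2\alpha I,\dots,(L+1)\alpha I)$, $h=g(p^\circ)-1$, $t=1$.
\LOOP
\STATE Solve $Q_z\delta=-\nabla\Phi_t(z)$ and put $\lambda=q_z(\delta)^{1/2}$.
\IF{$\lambda\ge1/6$}
\STATE Follow the geodesic from $z$ with velocity $\delta/\lambda$ for time $1/24$. \label{step}
\ELSIF{$t<8\nu\Lambda/\epsilon$}
\STATE $t\leftarrow2t$.
\ELSE
\STATE Output $p$ and stop.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Each iteration solves one linear system in $(L+1)n(n+1)/2+1$ unknowns. Step~\ref{step} is given in closed form by \eqref{eq:exp}, with $V=(I+X_lA_2)^{-1}\dot X_l(I+A_2X_l)^{-1}$ in layer $l$. Note that $\lambda$ is the largest rate of decrease of $\Phi_t$ among velocities with $q_z=1$.

\subsection{Convergence Analysis}

The first lemma is a form of self-concordance. It shows that each step makes a fixed amount of progress.

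\begin{lem}\label{lem:sc}
Along a strictly feasible geodesic, $q(s)=q_{z(s)}(\dot z(s))$ satisfies
\begin{equation}\label{eq:sc}
\max\Bigl\{0,\;q-\sum_Z\|\Omega_Z\|_F^2\Bigr\}\le\ddot\phi\le q,\qquad |\dot q|\le8q^{3/2}.
\end{equation}
Step~\ref{step} preserves strict feasibility and lowers $\Phi_t$ by at least $1/288$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:sc}.
\end{IEEEproof}

The second lemma turns the local test on $\lambda$ into a bound on the global optimality gap.

\begin{lem}\label{lem:gap}
Let $\epsilon\in(0,1)$ and $t>0$. If $z=(p,h)$ is strictly feasible and $\lambda<1/6$, then
\[
g^\star-h<\frac\epsilon2+\frac{4\nu\Lambda}{t}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

\begin{thm}\label{thm:alg}
Consider \eqref{eq:P} under \eqref{eq:sign} and the normalizations of Section II, and let $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] Under \eqref{eq:reg}, Algorithm~\ref{alg} returns $p\in\mathcal X$ with $g(p)\ge g^\star-\epsilon$. It uses $J=1+\lceil\log_2(8\nu\Lambda/\epsilon)\rceil$ values of $t$ and executes Step~\ref{step} at most $288\nu\Lambda(3+16J)$ times.
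\item[(b)] For arbitrary $H_1,H_2$, running it with accuracy $\epsilon/2$ on the matrices $A_j+\frac{\epsilon}{4n}I$ gives such a point in $O(\nu\ln^2(\nu\Gamma/\epsilon))$ iterations.
\item[(c)] If $A_1$, $A_2$, $\mathcal T$ and the coefficients are rational, such a point can be computed in time polynomial in the input length and $\ln(1/\epsilon)$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:alg}.
\end{IEEEproof}

\subsection{Application to the Capacity Regions}

\begin{cor}\label{cor:regions}
Consider the two-receiver channel of Section II with a common message and two individual messages, each private or confidential. For any weights $\mu\in[0,1]^3$ and any $\epsilon\in(0,1)$, one can find covariance matrices that achieve a weighted sum-rate within $\epsilon$ of $\max_{R\in\mathcal C}\sum_i\mu_iR_i$ in
\[
O\Bigl((n+m)\ln^2\frac{(n+m)\Gamma}{\epsilon}\Bigr)
\]
iterations. For rational data the running time is polynomial in the input length and $\ln(1/\epsilon)$.
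\end{cor}
\begin{IEEEproof}
In Lemma~\ref{lem:reduce}, the absolute values of the coefficients of each $g_k$ sum to at most $4$. Apply Theorem~\ref{thm:alg} to $g/4$ with accuracy $\epsilon/4$ and $\nu=7n+m+2$. Then make the substitutions of Lemma~\ref{lem:reduce}.
\end{IEEEproof}

\section{Conclusion}

We have shown that the secrecy rate of a Gaussian MIMO channel is affine along the curves \eqref{eq:geo}, and that these curves preserve the order between covariance matrices. The two facts make the weighted sum-rate problems of the two-receiver capacity regions geodesically convex, with no degradedness assumption, and they lead to a polynomial-time algorithm. Our results are worst-case bounds. We have not optimized the constants or studied practical running times. It remains open whether the factor $\nu$ can be reduced to the $\sqrt\nu$ familiar from semidefinite programming. The construction also relies on there being exactly two receivers, and we make no claim for more.

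\appendix

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

In $2g_k$, the coefficients of layer 1 sum to $(1-\sigma_1)\mu_1-(1-\sigma_2)\mu_2\le0$. Those of layer 2 sum to $(1-\sigma_2)\mu_2-\bar\mu_0\le0$. The coefficient of $c_k(S)$ is $\bar\mu_0\ge0$. This gives \eqref{eq:sign}.

Let $p\in\mathcal X$, and note that $r_0\ge0$ always. We make the following substitutions in turn.
\begin{itemize}
\item If $r_1<0$, then $\sigma_1=1$ and $c_1(X_1)<c_2(X_1)$. Setting $X_1=0$ makes $r_1=0$, does not lower $r_2$, and leaves $r_0$ unchanged.
\item If $r_2<0$, then $\sigma_2=1$. Setting $X_2=X_1$ makes $r_2=0$ and lowers neither $r_0$ nor $r_1$.
\item If $\bar\mu_0>\mu_0$, then $\sigma_2=0$ and $\bar\mu_0=\mu_2$. Setting $X_2=S$ replaces $r_2$ by $c_2(S)-c_2(X_1)\ge r_0+r_2$.
\end{itemize}
The resulting point $p'$ has the stated properties. Hence $g^\star\le\max_{\mathcal C}\sum_i\mu_iR_i$.

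For the reverse inequality, only the exchanged triples in the case $\sigma_1=\sigma_2=0$ need an argument. For these, $r_0$ is unchanged, while $r_1,r_2$ are replaced by $r_1'=c_1(X_2)-c_1(X')$ and $r_2'=c_2(X')$ with $0\preceq X'\preceq X_2$. Take independent vectors $\mathbf a\sim\mathcal N(0,X')$ and $\mathbf v\sim\mathcal N(0,X_2-X')$, and put
\[
\mathbf x=\mathbf a+\mathbf v,\qquad \mathbf u=\mathbf a+X'H_2\T(I+H_2X'H_2\T)^{-1}H_2\mathbf v .
\]
Then $r_1'=2I(\mathbf v;\mathbf y_1)$. The dirty-paper identity \cite{Costa,YC} gives $r_2'=2I(\mathbf u;\mathbf y_2)-2I(\mathbf u;\mathbf v)$. Let $X_1=\operatorname{Cov}(\mathbf x\mid\mathbf u)\preceq X_2$. At the point $(X_1,X_2,S)$ we have
\begin{align*}
r_2&=2I(\mathbf u;\mathbf y_2)=r_2'+2I(\mathbf u;\mathbf v),\\
r_1&=2I(\mathbf x;\mathbf y_1\mid\mathbf u)\ge2I(\mathbf v;\mathbf y_1\mid\mathbf u)\ge r_1'-2I(\mathbf u;\mathbf v).
\end{align*}
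Since $\mu_1\le\mu_2$, it follows that $\mu_1r_1+\mu_2r_2\ge\mu_1r_1'+\mu_2r_2'$.

\subsection{Proof of Lemma~\ref{lem:formula}}\label{app:formula}

Put $B=(I+A_2X)^{-1}$. Along any smooth curve, $\dot B=-Y_2\dot XB$ and
\[
\dot W=B\T\dot XB,\qquad \ddot W=B\T(\ddot X-2\dot XY_2\dot X)B .
\]
By \eqref{eq:nonsing},
\begin{equation}\label{eq:BTB}
B\Theta B\T=(I+A_1X)^{-1}\Delta(I+XA_2)^{-1}=Y_1-Y_2 .
\end{equation}
Thus \eqref{eq:geo} is equivalent to $\ddot W(s)=\dot W(s)\Theta(s)\dot W(s)$.

The curve \eqref{eq:exp} is symmetric because each $V(\Theta V)^i$ is symmetric. It satisfies $I+\Delta W(s)=(I+\Delta W)e^{s\Theta V}$, so $\Theta(s)=e^{-s\Theta V}\Theta$. Since $\dot W(s)=Ve^{s\Theta V}$, we get $\Theta(s)\dot W(s)=\Theta V$. Hence $\ddot W(s)=\dot W(s)\Theta V=\dot W(s)\Theta(s)\dot W(s)$, as required.

Now let $W+E\in\mathcal W$. By \eqref{eq:nonsing} and the convexity of $\mathcal W$, the matrix
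\[
I+\tau\Theta E=(I+\Delta W)^{-1}\bigl(I+\Delta(W+\tau E)\bigr)
\]
is nonsingular for $\tau\in[0,1]$. So $\Theta E$ has no eigenvalue in $(-\infty,-1]$, and \eqref{eq:log} defines a symmetric matrix. This matrix is $V=E\psi(\Theta E)$ with $\psi(x)=\ln(1+x)/x$. Therefore $\Theta V=\ln(I+\Theta E)$. The scalar identity $\psi(x)\int_0^1(1+x)^\tau d\tau=1$ now gives $W(1)=W+E$.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Since $\dot Y_j=-Y_j\dot XY_j$, we have $\dot C=Y_1(\ddot X-\dot XY_1\dot X-\dot XY_2\dot X)Y_2=0$. Also $\ddot c_j=\tr(Y_j\ddot X)-\tr((Y_j\dot X)^2)=\kappa$. This proves (a).

For (b), put $G=\dot XY_2$ and $G'=\dot X'Y_2'$. Then
\[
\dot Y_2=-Y_2G,\qquad C=Y_1G,\qquad \ddot Y_2=G\T(Y_2-Y_1)G,
\]
and likewise for the primed quantities. Let $M_j=Y_jG-Y_j'G'$, so that $M_1=F$ and $M_2=-\dot Z_2$. We have $M_j=Z_jG+Y_j'(G-G')$ and
\[
Y_j'+Y_j'Z_j^{-1}Y_j'=\bigl(Y_j'^{-1}-Y_j^{-1}\bigr)^{-1}=(X'-X)^{-1}.
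\]
Expanding the product therefore gives
\[
M_j\T Z_j^{-1}M_j=G\T Y_jG-(G')\T Y_j'G'+(G-G')\T(X'-X)^{-1}(G-G').
\]
The last term is the same for both receivers. For $X'=\infty$ the identity holds with only the first term on the right. Subtracting the case $j=1$ from the case $j=2$ yields
\[
\dot Z_2Z_2^{-1}\dot Z_2-F\T Z_1^{-1}F=\ddot Y_2-\ddot Y_2'=\ddot Z_2 .
\]
Exchanging the receivers preserves \eqref{eq:geo} and transposes $F$. This gives the other identity in \eqref{eq:key}.

Finally let $U=Z_j^{-1}$. By \eqref{eq:key},
\[
\ddot U=U(2\dot Z_jU\dot Z_j-\ddot Z_j)U\succeq\dot UU^{-1}\dot U .
\]
The Cauchy--Schwarz inequality then gives $(\xi\T\dot U\xi)^2\le(\xi\T U\xi)(\xi\T\ddot U\xi)$. Thus $\ln(\xi\T U\xi)$ is convex.

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

First let $A_1,A_2\succ0$ and let $p^0,p^1$ be strictly feasible. For $\theta\in[0,1]$ put $p^\theta=(1-\theta)p^0+\theta p^1$. Let $W_l^\theta(s)$, $s\in[0,1]$, be the curve \eqref{eq:exp}--\eqref{eq:log} from layer $l$ of $p^0$ to layer $l$ of $p^\theta$. It is jointly continuous in $(\theta,s)$. Put $W_0^\theta=0$, $W_{L+1}^\theta=A_2^{-1}$ and
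\[
Z_l^\theta(s)=A_2\bigl(W_{l+1}^\theta(s)-W_l^\theta(s)\bigr)A_2,\qquad 0\le l\le L .
\]
Let $\mathcal I$ be the set of $\theta$ for which $Z_l^\theta(s)\succ0$ for all $l$ and all $s\in[0,1]$. It contains $0$ and is relatively open.

For $\theta\in\mathcal I$ the curves lie in $\mathcal W$ and define strictly ordered geodesics. Since $Y_2=A_2-A_2WA_2$, we have $Z_l^\theta=Y_2(X_l)-Y_2(X_{l+1})$, where $X_0=0$ is a constant geodesic and $X_{L+1}=\infty$. Lemma~\ref{lem:key}(b) gives
\[
\|Z_l^\theta(s)^{-1}\|\le\max\bigl\{\|Z_l^\theta(0)^{-1}\|,\ \|Z_l^\theta(1)^{-1}\|\bigr\}.
\]
The right side is bounded uniformly in $\theta$, because the segment from $p^0$ to $p^1$ is compact and strictly feasible. Hence $\mathcal I$ is closed, and so $1\in\mathcal I$. Along the resulting geodesic, $S$ is affine and $\ddot X_L\succeq0$. The inequalities $X_L\prec S$ and $\mathcal T(S)\prec I$ therefore extend from the endpoints to the whole curve.

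For general data, replace $A_j$ by $A_j+\beta I$ and each endpoint $p^i$ by $(1-\beta)p^i+\beta p^\circ$, where $p^\circ$ is the strictly feasible point in Algorithm~\ref{alg}. The joining geodesics lie in the compact set $\mathcal X$. Formulas \eqref{eq:exp} and \eqref{eq:log} are continuous in the channels and the endpoints, so the $W$ coordinates converge as $\beta\downarrow0$ to the curves for the original data. By compactness, for each $s$ these limits and $S(s)$ are the coordinates of a point of $\mathcal X$. By Lemma~\ref{lem:formula} they form a geodesic.

Concavity of $g_k$ is \eqref{eq:gdd}. Its derivation uses only Lemma~\ref{lem:key}(a), so it holds for arbitrary channels.

Finally, suppose $g(p)<g^\star$, and let $p(s)$ join $p$ to a maximizer. For every $k$ with $g_k(p)=g(p)$, concavity gives $\langle\nabla g_k(p),\dot p(0)\rangle\ge g^\star-g(p)>0$. For small $s>0$ we then have $\langle\nabla g_k(p),p(s)-p\rangle>0$ for all these $k$. Thus $p$ is not stationary.

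\subsection{Proof of Lemma~\ref{lem:sc}}\label{app:sc}

By \eqref{eq:key} and the concavity of the outer slacks,
\[
Z^{-1/2}\ddot ZZ^{-1/2}=\begin{cases}\Omega_Z^2-E_Z&\text{for an inner slack,}\\ -E_Z&\text{for an outer slack,}\end{cases}
\]
where $E_Z\succeq0$ and $\tr E_Z=e_Z$. Hence
\[
\ddot\phi=\sum_Ze_Z+\sum_{Z\text{ outer}}\|\Omega_Z\|_F^2,
\]
which proves the bounds on $\ddot\phi$.

Put $\rho=\sqrt q$. Every slack satisfies $\|\Omega_Z\|\le\rho$. Equivalently, $\pm\dot Z\preceq\rho Z$ and $\pm\frac d{ds}Z^{-1}\preceq\rho Z^{-1}$. From
\[
\tfrac d{ds}\|\Omega_Z\|_F^2=-2\tr\Omega_Z^3+2\tr\bigl(\Omega_ZZ^{-1/2}\ddot ZZ^{-1/2}\bigr)
\]
we obtain
\begin{equation}\label{eq:dOmega}
\bigl|\tfrac d{ds}\|\Omega_Z\|_F^2\bigr|\le2\rho\bigl(\|\Omega_Z\|_F^2+e_Z\bigr).
\end{equation}
Since $Y_j(X_l)=\sum_{i\ge l}Z_{ij}$, we also have $\pm\dot Y_j\preceq\rho Y_j$ in every layer. This is the first inequality in
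\begin{equation}\label{eq:speed}
\pm\dot X_l\preceq\rho(X_l+A_j^{-1}),\qquad \pm\dot S\preceq\rho(S+A_j^{-1}).
\end{equation}
The second follows by taking $l=L$ and adding the bound for the slack $S-X_L$.

We now show that $|\dot e_Z|\le6\rho e_Z$ for every slack.
\begin{itemize}
\item For an inner slack, $F_l$ is constant in \eqref{eq:e}, so $|\dot e_Z|\le2\rho e_Z$.
\item For $Z=I-\mathcal T(S)$ we have $e_Z=0$.
\item Let $Z=g_k-h$. Since $\kappa_l=\tr(C_l\T Y_1^{-1}C_lY_2^{-1})$ with $C_l$ constant, $|\dot\kappa_l|\le2\rho\kappa_l$. By \eqref{eq:speed}, the same relative bound holds for $\tr((Y_j(S)\dot S)^2)$. All terms in \eqref{eq:gdd} have the same sign, so it holds for $-\ddot g_k$ as well. As $e_Z=-\ddot g_k/Z$, we get $|\dot e_Z|\le3\rho e_Z$.
\item Let $Z=S-X_L$. Write $X=X_L$ and $N=Y_1+Y_2$, so that $e_Z=\tr(Z^{-1}\dot XN\dot X)$. The matrix $N^{1/2}\dot XN^{1/2}$ has the same norm as the block matrix $(Y_i^{1/2}\dot XY_j^{1/2})_{i,j=1,2}$. The diagonal blocks have norm at most $\rho$ by \eqref{eq:speed}. The off-diagonal blocks have squared Frobenius norm $\kappa_L=e_{Z_{L1}}\le\rho^2$. Thus $\pm N\dot XN\preceq2\rho N$. Moreover $\pm\dot N\preceq\rho N$, and
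\[
\tfrac d{ds}(\dot XN\dot X)=\dot X(2N\dot XN+\dot N)\dot X .
\]
Together with the derivative of $Z^{-1}$, this gives $|\dot e_Z|\le(4+1+1)\rho e_Z$.
\end{itemize}
Adding these bounds to \eqref{eq:dOmega} gives $|\dot q|\le8q^{3/2}$.

For a nonconstant geodesic this means $|\frac d{ds}\rho^{-1}|\le4$. With $\rho_0=\rho(0)$ we obtain
\begin{equation}\label{eq:rho}
\frac{\rho_0}{1+4s\rho_0}\le\rho(s)\le\frac{\rho_0}{1-4s\rho_0},
\end{equation}
where the upper bound requires $4s\rho_0<1$.

In Step~\ref{step} we have $\rho_0=1$. As long as $s\le1/8$ and the curve is strictly feasible, $\rho(s)\le2$, and so $Z(s)\succeq e^{-2s}Z(0)$ for every slack. In particular $Z_{L2}=Y_2(X_L)$ stays bounded below, which keeps the layers finite. Formula \eqref{eq:exp} is defined for all $s$, so the curve cannot leave the strictly feasible set on $[0,1/8]$. On this interval $\ddot\Phi_t=\ddot\phi\le4$, while $\dot\Phi_t(0)=-\lambda\le-1/6$. At $s=1/24$ the potential has therefore decreased by at least
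\begin{equation}\label{eq:decrease}
\frac{\lambda}{24}-\frac{2}{24^2}\ge\frac1{288}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

We first construct a nearly optimal point whose slacks are not too small. Let $p^\star$ be a maximizer and put
\[
\beta=\frac{\epsilon}{4n\Gamma},\qquad \bar p=(1-\beta)p^\star+\beta p^\circ,\qquad \bar h=g^\star-\frac\epsilon2 .
\]
Since $|c_j(X)-c_j(X')|\le n\Gamma\|X-X'\|$, we have $g(\bar p)\ge g^\star-\epsilon/4$. Thus $\bar z=(\bar p,\bar h)$ is strictly feasible. Also $\bar X_{l+1}-\bar X_l\succeq\alpha\beta I$ for $0\le l<L$.

With $Y=Y_j(X_l)$, the matrix inversion lemma gives
\begin{equation}\label{eq:Zinv}
Z_{lj}^{-1}=Y^{-1}+Y^{-1}(X_{l+1}-X_l)^{-1}Y^{-1},
\end{equation}
where the second term is absent for $l=L$. On $\mathcal X$ we have $Y^{-1}\preceq2\Gamma I$ and $Z_{lj}\preceq\Gamma I$. Hence $\bar Z_{lj}^{-1}\preceq6\Gamma^2(\alpha\beta)^{-1}I$. Since $6\Gamma^3/(\alpha\beta)\le e^\Lambda$, every strictly feasible point satisfies
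\begin{equation}\label{eq:ratio}
\bar Z_{lj}^{-1}\preceq e^\Lambda Z_{lj}^{-1}.
\end{equation}

Suppose, contrary to the claim, that $t(\bar h-h)\ge4\nu\Lambda$. By Theorem~\ref{thm:convex}, a strictly feasible geodesic $z(s)$, $s\in[0,1]$, joins $z$ to $\bar z$. We claim that every slack satisfies
\begin{equation}\label{eq:lower}
\Omega_Z(s)\succeq-2\Lambda I,\qquad 0\le s\le\tfrac12 .
\end{equation}
For an outer slack, concavity gives $Z(s)+(1-s)\dot Z(s)\succeq\bar Z\succ0$, so $\Omega_Z\succeq-2I$. For an inner slack, the convexity in Lemma~\ref{lem:key}(b) and \eqref{eq:ratio} give
\[
\frac d{ds}\ln(\xi\T Z^{-1}\xi)\le\frac{\Lambda}{1-s}\le2\Lambda\qquad\text{for all }\xi\ne0 .
\]
This is \eqref{eq:lower}, because $\frac d{ds}Z^{-1}=-Z^{-1/2}\Omega_ZZ^{-1/2}$.

Now put
\[
y(s)=-\dot\phi(s)+4\nu\Lambda=\sum_Z\tr\Omega_Z(s)+4\nu\Lambda .
\]
The matrices $\Omega_Z$ have $\nu$ eigenvalues $\omega$ in total, and $|\omega|\le\omega+4\Lambda$ by \eqref{eq:lower}. On $[0,1/2]$ it follows that $\sum_Z\|\Omega_Z\|_F^2\le y^2$. Also $y\ge2\nu\Lambda\ge2$ there. By \eqref{eq:sc}, $y$ is nonincreasing and, with $y_0=y(0)$,
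\[
\dot y\le y^2-q\le y_0^2-q .
\]
We deduce that $\rho_0=\sqrt{q(0)}\le6y_0$. Otherwise $1/\rho_0<1/2$, and integrating with the lower bound in \eqref{eq:rho} would give
\[
y(1/\rho_0)\le y_0+\frac{y_0^2}{\rho_0}-\frac{\rho_0}5<\Bigl(1+\frac16-\frac65\Bigr)y_0<0 .
\]
Consequently
\[
-\dot\Phi_t(0)=t(\bar h-h)-\dot\phi(0)\ge y_0\ge\rho_0/6 .
\]
Here $\rho_0>0$ because $\bar h\ne h$. This shows that $\lambda\ge1/6$, a contradiction.

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\emph{Part (a).} On $\mathcal X$ we have $|g_k|\le n\ln(1+\Gamma)\le n\Lambda$, and $g^\star\ge g(0)=0$. All matrix slacks are at most $\Gamma I$, and
\begin{equation}\label{eq:uk}
g_k-h\le n\Lambda+(g^\star-h).
\end{equation}
So $\Phi_t$ is bounded below for each $t>0$. By Lemma~\ref{lem:sc}, only finitely many steps are made with each value of $t$. We call these steps a phase. At termination $t\ge8\nu\Lambda/\epsilon$, and Lemma~\ref{lem:gap} gives $g(p)>h>g^\star-\epsilon$.

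At the start of every phase,
\begin{equation}\label{eq:start}
t(g^\star-h)\le16\nu\Lambda .
\end{equation}
For $t=1$ this follows from $g^\star-h\le2n\Lambda+1$. For later phases it follows from Lemma~\ref{lem:gap}, applied with $t/2$, and from $t<16\nu\Lambda/\epsilon$. Since $h<g^\star$ throughout, the number $N_t$ of steps in a phase satisfies
\[
N_t/288\le\phi(z_{\rm start})-\phi(z_{\rm end})+16\nu\Lambda .
\]
At the initial point every slack is at least $e^{-\Lambda}I$. Indeed, the outer slacks are at least $\alpha I$, and \eqref{eq:Zinv} bounds the inverses of the inner slacks by $6\Gamma^2\alpha^{-1}I$. So the initial value of $\phi$ is at most $\nu\Lambda$. At the final point every slack has norm at most $\max\{\Gamma,n\Lambda+1\}\le e^{2\Lambda}$, so $\phi\ge-2\nu\Lambda$. Summing over the $J$ phases proves (a).

\emph{Part (b).} For $0\preceq X\preceq I$, adding $\frac\epsilon{4n}I$ to $A_j$ raises $c_j(X)$ by at most $\frac{\epsilon}{4n}\tr X\le\epsilon/4$. Hence it changes $g$ by at most $\epsilon/4$, and an $\epsilon/2$-optimal point of the new problem is $\epsilon$-optimal for the original one. The new matrices satisfy \eqref{eq:reg} with $\Gamma+4n/\epsilon$ in place of $\Gamma$. Both $\Lambda$ and $J$ are then $O(\ln(\nu\Gamma/\epsilon))$.

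\emph{Part (c).} We may choose $\Gamma$ with $\ln\Gamma$ polynomial in the input length, and we regularize as in (b). It remains to show that polynomially many bits suffice in each iteration.

As long as the potential decreases within each phase, \eqref{eq:start} shows that every iterate satisfies
\[
\phi(z)+t(g^\star-h)\le\nu\Lambda(1+16J).
\]
By \eqref{eq:uk} and $t\ge1$, this bounds $g^\star-h$ by a polynomial in $\nu$ and $\Lambda$. All slacks are then bounded above, and the bound on $\phi$ bounds them below. Their eigenvalues thus lie in $[2^{-b},2^b]$ for some $b\ge\nu+\Lambda$ that is polynomial in $\nu$ and $\Lambda$. The linear maps between $\dot z$ and the collection of all $\dot Z$ have norm $2^{O(b)}$ in both directions. Hence $Q_z$ and $Q_z^{-1}$ have norm $2^{O(b)}$. Also, a ball of radius $2^{-O(b)}$ around such a point is strictly feasible, and $\Phi_t$ is $2^{O(b)}$-Lipschitz on it.

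Next consider the exponential in \eqref{eq:exp} for layer $l$, at a velocity with $q_z=1$. From $C_l=\sum_{i\ge l}F_i$ and $Z_{ij}\preceq Y_j(X_l)$ for $i\ge l$, we get $\sqrt{\kappa_l}\le\sum_{i\ge l}\sqrt{e_{Z_{i1}}}\le L$. As in Appendix~\ref{app:sc}, this gives $\|N^{1/2}\dot X_lN^{1/2}\|\le2L$ for $N=Y_1+Y_2$. By \eqref{eq:BTB}, $\Theta V=B^{-1}(Y_1-Y_2)\dot X_lB$. Since $\pm(Y_1-Y_2)\preceq N$, we obtain $\|(\Theta V)^i\|\le2^{O(b)}(2L)^i$. Polynomially many terms of the exponential series therefore give any accuracy of the form $2^{-O(b)}$.

All other operations are matrix products and inverses, square roots and logarithms, with condition numbers $2^{O(b)}$. So $\lambda$ and the exact next iterate can be approximated to accuracy $2^{-O(b)}$ in polynomial time.

We now compute $\lambda$ to within $10^{-3}$ and compare it with $0.16$ in place of $1/6$. If the computed value is smaller, then $\lambda<1/6$ and Lemma~\ref{lem:gap} applies. Otherwise $\lambda\ge0.159$, and the left side of \eqref{eq:decrease} exceeds $0.003$. Rounding the next iterate to $O(b)$ bits, with a large enough constant, keeps it strictly feasible and leaves a decrease of at least $1/400$. The count in (a) then holds with $400$ in place of $288$. This proves (c).

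\end{document}
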